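# Robust Web Extraction: Which Pages Can Be Wrapped at a Constant Edit Rate?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dalvi, Bohannon and Sha measure the robustness of a wrapper by its probability of success after random tree edits. We ask how robust a wrapper can be when a constant fraction of an arbitrary page changes, and show that the answer is governed by exact repetition. We define a *list index* $\Lambda$ of a page, which stays bounded even for lists whose length is almost exponential in the size of a record. One near-linear-time wrapper, which needs no model parameters, extracts any given node of any page after $r$ revisions at edit rate $\delta$ with failure probability $O(r\delta\Lambda)$. The bound has no other dependence on the page.

We prove two converses, both for the task of locating every part of a page. For a general class of sparse tag-level noise, our wrapper is optimal on every page up to a fourth power of the noise rate. In the tree-edit model itself, if every node of a page of size $n$ and depth $d$ can be extracted with probability $1/2$ at deletion rate $\delta$, then $\Lambda\le(2d)^{O(1)}(2/\delta)^{O(\log^*n)}$. At a sufficiently small constant noise rate, the same analysis gives near-linear-time exact edit distance to a noisy copy, and reconstruction from $O(\log n)$ traces, for every string of bounded index. The hidden constants are large.

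## 1. INTRODUCTION

A *wrapper* is a program that finds a field of interest on a web page, and it should keep finding that field as the page changes. Consider a table with $M$ rows of identical structure. To extract row $i$ we can use

$$W\equiv\texttt{//table/tr[}i\texttt{]}.$$

Suppose that a revision deletes each node independently with probability $\delta$. Then $W$ breaks as soon as an earlier `tr` is deleted, so it succeeds with probability at most $(1-\delta)^i$. Yet a row that loses its `tr` usually leaves its cells behind, and a better wrapper could still count it.

**The Problem** Dalvi, Bohannon and Sha [7] introduced a probabilistic tree-edit model and used it to rank XPath wrappers by robustness. Parameswaran et al. [17] constructed most robust wrappers in related models. These results tell us which wrapper to choose. They do not tell us whether a good wrapper exists.

At a constant edit rate, a page of size $n$ receives $\Theta(n)$ edits, and the position of a node can drift by about $\sqrt n$. For a *random* source string, local context corrects the drift [11, 12]. Script-generated pages are repetitive, however, and the context of a node may occur in many other places.

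**Robustness and Repetition** In our table, let each row have $q$ nodes. A row vanishes completely with probability $\delta^q$. If $M\gg\delta^{-q}$, many rows vanish and no wrapper can keep count. We show that exponentially long repetitions, and nestings of them, are the only obstruction. Approximate repetition, however intricate, costs only a constant factor.

**Contributions**

1. We give a near-linear-time wrapper whose failure probability is $O(r\delta\Lambda)$ for every page and every node (Theorem 1). If $\Lambda$ is bounded and deletions have rate $\Theta(\delta)$, this is optimal up to a constant, since the target itself may be deleted.
2. We prove that a string has at most $O(\Lambda^{1/4})^k$ irredundant self-alignments of weight $k$ with given endpoints, whatever its length (Theorem 3).
3. We prove optimality on each individual string. If every position can be located, by any method, under all sparse noise of rate $\varepsilon_0$, then our wrapper fails with probability $O(\varepsilon/\varepsilon_0^4)$ at rate $\varepsilon$ (Theorem 4).
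4. In the model of [7], we show that long lists defeat every wrapper, and that the effects of nested lists can multiply as $\Lambda$ predicts (Theorems 5 and 6).

**Outline** Section 2 sets up the framework and Section 3 describes the change model. We construct the wrapper in Section 4, evaluate its robustness in Section 5 and prove the converses in Section 6. Section 7 gives further consequences, Section 8 discusses related work and Section 9 concludes.

## 2. EXTRACTION FRAMEWORK

We write $X(i..j]$ for $X[i+1]\cdots X[j]$ and $\mathrm{ed}$ for unit-cost string edit distance. The letters $C$ and $c$ denote positive absolute constants, which may differ between occurrences.

**Pages** A page $S$ is an ordered labeled tree. We place it under a uniquely labeled *document node* that is never deleted or relabeled. Its *tag string* $X$ lists the opening and closing tags of all nodes in document order, and $n=|X|$. A tag records its label and whether it opens or closes. Any text that a wrapper may use is part of the labels.

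**Wrappers** A wrapper for a node $v$ is any procedure, possibly randomized, that reads a revised page and returns at most one node. Its *robustness* is the probability that $v$ survives and is returned.

**Runs** An interval $I$ has *period* $p$ if $X[j]=X[j+p]$ whenever $j,j+p\in I$. We use the Fine–Wilf theorem [9]: an interval of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

A *run* is an interval $R$ with least period $p=p(R)$ and length at least $2p$ that cannot be extended with the same period. It is *long* if $|R|\ge32p^2$.

**List Index** For a string $X$, or a page with tag string $X$, define

$$\Lambda=\max_{x}\ \prod_{\text{long runs }R\,\ni\,x}|R|^{4/p(R)}.$$

An empty product equals 1.

EXAMPLE 1. *If the table of Section 1 is the only long run of a page, then $\Lambda=(2qM)^{2/q}$. This is bounded whenever $q=\Omega(\log M)$, and it is below 6 for a million rows of 20 nodes. Every cube-free string has $\Lambda=1$.*

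The product has few factors.

LEMMA 2.1. *The long runs containing a position can be split into two chains $R_1,R_2,\dots$, each satisfying $p(R_{i+1})>|R_i|/4\ge8p(R_i)^2$.*

PROOF. By Fine–Wilf and maximality, distinct runs $R,R'$ with periods $p\le p'$ share fewer than $2p'$ positions. A run containing $x$ has at least half of its positions at or after $x$, or at least half at or before $x$. Split the runs accordingly. Two runs of the same kind share at least $\min(|R|,|R'|)/2$ positions. Since $|R'|/2\ge2p'$, we must have $|R|/2<2p'$. □

In particular, $\Lambda=O(1)$ if every run of period $p$ has length $\exp(O(p/\log 2p))$.

## 3. CHANGE MODEL

We use the transducer of [7]. With its recursion unrolled, one revision has two stages.

1. Each node is independently deleted, relabeled or kept, with probabilities depending on its label. The children of a deleted node take its place.
2. Each surviving node, including the document node, independently performs a geometric number of insertions with stopping probability $p_{stop}$. An insertion puts a new node above a random, possibly empty, interval of its current children.

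The model has *edit rate at most $\delta$* if each node is deleted or relabeled with probability at most $\delta$, and $1-p_{stop}\le\delta$. It has *deletion rate at least $\delta$* if each node of the page is deleted with probability at least $\delta$.

THEOREM 1. *For every page $S$ and node $v$, the wrapper given by Algorithm 1 has robustness at least $1-Cr\delta\Lambda(S)$ after $r$ revisions of edit rate at most $\delta$. It depends only on $S$ and $v$, and runs in time $O((n+n')\log n)$, where $n'$ is the size of the revised page.*

The proof uses only one property of the model. A *copy* of a string $X$ is a random string $Y=Y_1\cdots Y_n$ together with random integers $e_x\ge0$, such that $\mathrm{ed}(X[x],Z)\le e_x$ whenever $Z$ is the block $Y_x$ or a nonempty prefix of it. Write $e(Q)=\sum_{x\in Q}e_x$. The copy is *$\varepsilon$-sparse* if

$$\mathbf P(e(Q)\ge s)\le2^{|Q|}\varepsilon^{\lceil s/2\rceil}\qquad\text{for all }Q\subseteq[1..n],\ s>0.\tag{1}$$

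An algorithm sees $Y$ but not the block boundaries. To *locate* position $x$ is to output $u_x=|Y_1\cdots Y_x|$.

LEMMA 3.1. *After $r$ revisions of edit rate at most $\delta$, the new tag string is a $17r\delta$-sparse copy of $X$. Moreover, if $e_x=0$, then tag $x$ survives at position $u_x$.*

PROOF. Assume $17r\delta<1$, since otherwise (1) is trivial. Give original tag $x$ the *site* $x$. Give an inserted tag the site of the nearest preceding tag that survived the first stage of that revision. Let $Y_x$ consist of the final tags with site $x$, and let $e_x$ count the edits to tags with site $x$. A surviving original tag comes first in its block, so this defines a copy.

Fix $Q$. Let $K_i$ count the node operations in the first $i$ revisions that affect a tag with site in $Q$. Then $e(Q)\le2K_r$. After $i$ revisions, at most $N=|Q|+2K_i$ tags have a site in $Q$, and they belong to at most $N$ nodes.

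Once the first stage of the next revision is fixed, the gap after a surviving tag can be filled only by the innermost surviving node enclosing it. So at most $N$ independent geometric variables contribute insertions. For $1\le\theta\le1/(6r\delta)$,

$$\mathbf E[\theta^{K_{i+1}-K_i}\mid\text{past}]\le\Big(\frac{1+\delta\theta}{1-\delta\theta}\Big)^N\le\exp(3\delta\theta N)\le\exp\Big(\frac{|Q|}{2r}+\frac{K_i}{r}\Big).$$

Thus $\mathbf E\,\theta^{K_{i+1}}\le\exp(|Q|/2r)\,\mathbf E\,(\theta\exp(1/r))^{K_i}$. Apply this $r$ times, starting from $\theta=1/(17r\delta)$. The base stays below $1/(6r\delta)$, and we get $\mathbf E\,\theta^{K_r}\le2^{|Q|}$. Markov's inequality gives (1). □

The same calculation covers the usual string channel with independent deletions, substitutions and geometric insertions after each symbol.

## 4. CONSTRUCTING THE WRAPPER

The wrapper reads $Y$ from left to right and keeps track of the prefix of $X$ closest in edit distance to what it has read. We first describe how this estimate can go wrong, and then show how to compute it quickly.

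### 4.1 Self-Alignments

A *cell* is a pair $(x,y)\in[0..n]^2$, with *row* $x$ and *diagonal* $y-x$. Join $(x-1,y-1)$ to $(x,y)$ if $X[x]=X[y]$. The connected components are called *tracks*. A track may be a single cell.

A *walk* from row $a$ to row $b$ is a sequence of cells $(x,y_x)$, $a\le x\le b$, with $y_x$ nondecreasing. Step $x$ goes from row $x-1$ to row $x$ and has *displacement* $\Delta=y_x-y_{x-1}-1\ge-1$. A step within a track has weight 0. Any other step is a *jump* and has weight $\max(1,|\Delta|)$. In both cases,

$$\text{weight of step }x\le\mathrm{ed}\big(X[x],\,X(y_{x-1}..y_x]\big).\tag{2}$$

A walk is *simple* if it never returns to a track that it has left. The *ambiguity* $\gamma(X)$ is the least $\gamma\ge1$ such that, for all $k$, any two cells are joined by at most $\gamma^k$ simple walks of total weight $k$. It is unchanged by reversing $X$, and it does not increase on passing to a prefix.

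Fix an $\varepsilon$-sparse copy and put $\rho=\varepsilon(6\gamma)^4$. A walk of weight $k$ whose jumps are the steps in $J$ is *supported* if $e(J)\ge k/2$. Let $E(a,b,s)$ be the event that some simple walk of weight at least $s$ from $(a,a)$ to row $b$ is supported.

LEMMA 4.1. *If $\rho\le1/2$ and $s\ge1$, then $\mathbf P(E(a,b,s))\le8\rho^{\lceil s/4\rceil}$.*

PROOF. There are at most $(2k+1)\gamma^k\le(3\gamma)^k$ such walks of weight $k$. By (1), each is supported with probability at most $2^k\varepsilon^{\lceil k/4\rceil}$. The total is at most $\sum_{k\ge s}\rho^{\lceil k/4\rceil}$. □

The next lemma explains why the length of the page does not matter. Noise along a track costs a wrong alignment as much as it costs the right one, so it cancels.

LEMMA 4.2. *Let $a<b$ and $Z=Z_{a+1}\cdots Z_b$, where $\mathrm{ed}(X[x],Z_x)\le e_x$. If $y\ge a$, $y\ne b$ and*

$$\mathrm{ed}(Z,X(a..y])\le\mathrm{ed}(Z,X(a..b]),$$

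*then $E(a,b,|y-b|)$ holds.*

PROOF. Cut an optimal alignment of $Z$ with $X(a..y]$ at the block boundaries. This gives a walk $a=y_a\le\dots\le y_b=y$ such that the costs $f_x=\mathrm{ed}(Z_x,X(y_{x-1}..y_x])$ sum to $\mathrm{ed}(Z,X(a..y])$.

We straighten this walk. Follow the current track up to the walk's last visit to it, take the walk's next step, and repeat. The result is a simple walk with the same ends. Let $J$ be its set of jumps and $k\ge|y-b|$ its weight.

If $(i..j]$ is a maximal interval of steps outside $J$, then $(i,y_i)$ and $(j,y_j)$ lie on one track, so $X(i..j]=X(y_i..y_j]$. We can therefore reuse this part of the alignment to align $Z_{i+1}\cdots Z_j$ with $X(i..j]$. For $x\in J$, align $Z_x$ with $X[x]$. This shows

$$\sum_xf_x\le\mathrm{ed}(Z,X(a..b])\le\sum_{x\notin J}f_x+e(J).$$

Hence $\sum_{x\in J}f_x\le e(J)$. By (2) and the triangle inequality, $k\le\sum_{x\in J}(f_x+e_x)\le2e(J)$. □

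### 4.2 Computing in a Moving Band

Let $h=4\lceil4\log_2n\rceil+24$. Algorithm 1 fills a band of the usual edit-distance table. Entries outside the band count as $\infty$.

**Algorithm 1** LOCATE
**Input:** strings $X,Y$ and a position $t$ of $X$. **Output:** a position of $Y$.

```
1: D(0,y) ← y for 0 ≤ y ≤ min(n,4h);  ŷ(0) ← 0
2: for u = 1..|Y| do
3:    for y = max(0, ŷ(u−1)−4h) .. min(n, ŷ(u−1)+4h) do
4:       D(u,y) ← min{ D(u−1,y)+1, D(u,y−1)+1,
                       D(u−1,y−1)+[Y[u] ≠ X[y]] }
5:    end for
6:    ŷ(u) ← the smallest y minimizing D(u,y)
7: end for
8: return the first u with ŷ(u) = t, if there is one
```

To extract $v$, we let $t$ be the position of its opening tag and return the node that owns tag $u$. The running time is $O((n+|Y|)\log n)$, and one pass serves all targets.

Let $b(u)$ be the index of the block containing $Y[u]$, with $b(0)=0$. Let $B$ be the event that either

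- $E(a,b,h)$ holds for some $a<b$, in $X$ or in its reversal (with the $e_x$ reversed too), or
- $e(Q)\ge h$ for some interval $Q$ of at most $h$ positions.

If $\rho\le1/2$, then Lemma 4.1 and (1) give $\mathbf P(B)\le17n^2\rho^{h/4}\le\rho/n^2$.

LEMMA 4.3. *If $B$ fails, then $D(|Y|,n)=\mathrm{ed}(X,Y)$, and for all $u\ge1$,*

$$\mathrm{ed}(Y[1..u],X[1..\hat y(u)])\le\mathrm{ed}(Y[1..u],X[1..b(u)]).\tag{3}$$

PROOF. Among any $h$ consecutive blocks one is nonempty, so $b(u)-b(u-1)\le h$.

Let $(u,b)$ be an entry of the form $(u,b(u))$ or $(|Y|,n)$, and take an optimal path to it in the full table. Suppose that the path visits $(u_x,y)$ with $0\le x<b$. Cutting the two strings there costs no more than cutting at $(u_x,x)$. So $y$ is at least as good as $x$ for the two prefixes or for the two suffixes. Lemma 4.2, applied to $X$ or its reversal, gives $|y-x|<h$. (For $x=0$, the prefix alternative forces $y=0$.)

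Now let $(u',y)$ be any entry on the path, and put $x=b(u')$. If $u'\ge1$, the path has already crossed column $u_{x-1}$, so $y\ge x-h$. If $x+h<b$, it has yet to cross column $u_{x+h}$, so $y<x+2h$. Otherwise $y\le b\le x+h$. In all cases $|y-b(u')|\le2h$.

Assume inductively that $|\hat y(u')-b(u')|<h$ for all $u'<u$. Then in every column $u'\le u$, the band contains all entries within $2h$ of $b(u')$. It therefore contains the path, and $D(u,b)$ is exact. No entry of $D$ is an underestimate, so (3) follows. Lemma 4.2 now gives $|\hat y(u)-b(u)|<h$, which completes the induction. □

THEOREM 2. *Let $Y$ be an $\varepsilon$-sparse copy of any string $X$, and fix $t$. With probability at least $1-C\varepsilon\gamma(X)^4$, we have $e_t=0$ and Algorithm 1 returns $u_t$. If $\varepsilon\gamma(X)^4\le c$, the algorithm also computes $\mathrm{ed}(X,Y)$ with probability at least $1-n^{-2}$.*

PROOF. We may assume $\rho\le1/2$. The second claim follows from Lemma 4.3.

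For the first, suppose that $e_t=0$ and that none of $B$, $E(0,t,1)$ and $E(0,b,t-b)$, $1\le b<t$, holds. Then $b(u_t)=t$, so (3) and Lemma 4.2 give $\hat y(u_t)=t$. For $1\le u<u_t$ we have $b(u)<t$, and the same two facts give $\hat y(u)\ne t$. The excluded events have total probability at most

$$2\varepsilon+\rho+8\rho+\sum_{s\ge1}8\rho^{\lceil s/4\rceil}\le74\rho.\qquad\square$$

## 5. EVALUATING ROBUSTNESS

It remains to bound the ambiguity. A walk may follow a very long track and leave it anywhere, so the obvious bound on the number of walks is $n^{O(k)}$. However, a simple walk that leaves a track early must then travel beside it, and two nearby tracks force periodicity.

THEOREM 3. *For every string $X$, we have $\gamma(X)\le2^{22}\Lambda(X)^{1/4}$.*

PROOF. Fix a starting cell, a final row $b$ and a weight $k\ge1$. Consider a simple walk with these data. Let its jumps be the steps $x_1<\dots<x_m$, with weights $w_1,\dots,w_m$, and let its tracks be $\tau_0,\dots,\tau_m$.

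For $1\le i\le m+1$, put $k_i=w_1+\dots+w_{i-1}$, and let $z_i$ be the smaller of $b$ and the last row of $\tau_{i-1}$. Thus $k_{m+1}=k$ and $z_{m+1}=b$. For $i\le m$, define the possibly empty intervals

$$I_i=[x_i..z_i],\qquad K_i=(x_i..z_{i+1}].$$

Here $I_i$ is the unused part of the track left by jump $i$, and $K_i$ is the available part of the track that it enters. Note that $I_{i+1}\subseteq K_i$ and $x_{i+1}\le z_{i+1}+1$.

Call an interval a *$g$-piece* if it has a period at most $g$. Then

$$I_i\cap K_l\text{ is a }(k_{l+1}-k_i)\text{-piece for all }i\le l.\tag{4}$$

Indeed, if the intersection is nonempty, the distinct tracks $\tau_{i-1}$ and $\tau_l$ share a row. They therefore lie on two diagonals $d<d'$, with $d'-d\le k_{l+1}-k_i$. If $j$ and $j+d'-d$ both lie in the intersection, then $X[j]=X[j+d']=X[j+d'-d]$.

Let $g_i$ be the least $g\ge1$ such that $I_i$ is a union of at most $2g$ intervals that are $g$-pieces.

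**Claim 1:** *$g_i\le k-k_i$ for all $i$, and $\prod_ig_i\le4^k$.*

Let $i<j\le m+1$ and $s=k_j-k_i$. If $z_j\ge z_i$, then $I_i$ is covered by the singletons $\{x_l\}$ and the sets $I_i\cap K_l$ for $i\le l<j$. So $g_i\le s$ by (4). This case includes $j=m+1$ and proves the first assertion. If $z_j<z_i$, then $I_j\subseteq I_i\cap K_{j-1}$, so $g_j\le s$.

Hence $\min(g_i,g_j)\le k_j-k_i$ for all $i<j\le m$. For fixed $g$, the intervals $(k_i..k_i+g]$ with $g_i>g$ are therefore disjoint subsets of $(0..k]$. There are at most $k/g$ of them, and

$$\sum_i\log_2g_i\le\sum_{l\ge0}\#\{i:g_i>2^l\}\le2k.$$

This proves Claim 1.

Cut $[1..z_i]$ greedily from the right into longest possible $g_i$-pieces. Subintervals of $g$-pieces are $g$-pieces, so the first $2g_i$ greedy pieces cover $I_i$. If $I_i\ne\emptyset$, let $P_i$ be the piece containing $x_i$.

Call jump $i$ *deep* if $P_i$ has more than $32g_i^2$ positions at or after $x_i$. In that case $P_i$ has least period $p_i\le g_i$ and extends to a long run $R_i$ with that period.

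**Claim 2:** $\prod_{i\text{ deep}}|R_i|\le\Lambda^{k/4}$.

Let $i$ be deep, put $p=p_i$, and let $i<j\le m$ satisfy $k_j-k_i<p$. We show that $|K_l|<2p$ for $l=i,\dots,j-1$ in turn.

The earlier cases give $x_l\le x_i+2p(l-i)$. Since $l-i+1<p$, the interval $(x_l..x_l+2p]$ lies in $P_i\cap I_i$. If it also lay in $K_l$, it would have a period smaller than $p$ by (4). By Fine–Wilf it would have a period properly dividing $p$. Then so would $P_i$, a contradiction.

It follows that $x_j\in P_i\subseteq R_i$ and $|I_j|<2p$. If $j$ is also deep, then $32p_j^2<2p$, so $R_j\ne R_i$.

Now divide the weight of the walk into units $1,\dots,k$, where jump $j$ owns the units in $(k_j..k_{j+1}]$. Each deep jump $i$ charges a factor $|R_i|^{1/p_i}$ to every unit in $(k_i..k_i+p_i]$. These units exist by Claim 1. By the previous paragraph, the charges to a unit owned by $j$ come from distinct long runs, all containing $x_j$. Their product is at most $\Lambda^{1/4}$. This proves Claim 2.

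To count the walks, we generate one at random, adding jumps until the weight reaches $k$. The current track determines $z_i$, and the next jump is chosen as follows.

1. Choose $g\ge1$ with probability $1/(g(g+1))$. Choose uniformly an index in $[1..2g]$, which selects a greedy $g$-piece of $[1..z_i]$.
2. With probability $1/3$ each, let $x_i$ be $z_i+1$, a uniform choice among the $32g^2$ positions ending at the right end of the piece, or a uniform position in the piece.
3. Choose the displacement $\Delta\ge-1$ with probability $2^{-\Delta-2}$.

Invalid outcomes are discarded, and the first option in step 2 does not need the piece to exist. Given the earlier jumps, jump $i$ of our walk is produced with probability at least $8^{-w_i}/(384g_i^5)$, divided by a further $|R_i|$ if it is deep. By the two claims, the whole walk is produced with probability at least

$$(8\cdot384\cdot4^5)^{-k}\Lambda^{-k/4}\ge(2^{22}\Lambda^{1/4})^{-k}.$$

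These probabilities sum to at most 1, which proves the theorem. □

Theorem 1 follows from Lemma 3.1 and Theorems 2 and 3.

## 6. LIMITS OF ROBUSTNESS

### 6.1 Optimality on Every String

Ambiguity limits every method, regardless of running time.

THEOREM 4. *Let $X$ be any string and $0<\varepsilon_0\le1$. Suppose that, for every $\varepsilon_0$-sparse copy of $X$, each position can be located with probability at least $2/3$ by some procedure that may know $X$ and the distribution of the copy. Then $\gamma(X)\le256/\varepsilon_0$. Consequently, Algorithm 1 fails with probability at most $C\varepsilon/\varepsilon_0^4$ for each target in every $\varepsilon$-sparse copy.*

PROOF. Put $\Gamma=256/\varepsilon_0$ and suppose that $\gamma>\Gamma$. Take the least $k$ such that some two cells are joined by more than $\Gamma^k/(k+1)^3$ simple walks of weight $k$. Then $k\ge1$. Choose one of these walks $(x,y_x)_{a\le x\le b}$ uniformly at random.

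**Claim:** *Prescribe $j\ge1$ steps to be jumps with given displacements and total weight $s$. The walk meets this prescription with probability at most $(\varepsilon_0/4)^s$.*

The prescribed jumps cut the walk into $j+1$ simple walks of total weight $k-s$. Specify which part is a heaviest one. For each other part, specify its weight $\kappa$ and its net displacement, which has at most $2\kappa+1$ values. Working inward from both ends, this determines the end cells of every part.

The heaviest weight $k^*$ satisfies $k+1\le(s+1)(k^*+1)$. By minimality of $k$, the number of walks meeting the prescription is at most

$$(j+1)\Big(\sum_{\kappa\ge0}\frac{2\kappa+1}{(\kappa+1)^3}\Big)^j\,\frac{(s+1)^3\,\Gamma^{k-s}}{(k+1)^3}\le\Big(\frac{64}{\Gamma}\Big)^s\frac{\Gamma^k}{(k+1)^3},$$

since the sum is below 4 and $j\le s$. This proves the claim.

We use the walk as noise. For $a<x\le b$, set $Y_x=X(y_{x-1}..y_x]$ and let $e_x$ be twice the weight of step $x$. Elsewhere set $Y_x=X[x]$ and $e_x=0$. This is a copy of $X$. Summing the claim over all prescriptions inside $Q$ gives

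$$\mathbf E\,\varepsilon_0^{-e(Q)/2}\le\Big(1+\sum_{\Delta\ge-1}4^{-\max(1,|\Delta|)}\Big)^{|Q|}\le2^{|Q|}.$$

Since $e(Q)/2$ is an integer, Markov's inequality shows that the copy is $\varepsilon_0$-sparse.

The string $Y=X[1..a]\,X(y_a..y_b]\,X(b..n]$ does not depend on the walk, while $u_x=a+y_x-y_a$ for $a\le x\le b$. By hypothesis, each $y_x$ must therefore take some fixed value $y_x^*$ with probability at least $2/3$. The step from $(x-1,y^*_{x-1})$ to $(x,y^*_x)$ then has probability at least $1/3>\varepsilon_0/4$. By the claim it is not a jump.

So the two end cells lie on one track. A simple walk between them has weight 0, contradicting $k\ge1$. The last assertion follows from Theorem 2. □

### 6.2 Lists in the Tree-Edit Model

The noise in Theorem 4 acts on tags and need not preserve well-formedness. We now prove lower bounds for a single revision of the model of Section 3.

A *list* consists of $M$ consecutive copies of a nonempty forest $F$ among the children of a node. Let $\mathcal L_N$ be the distribution of the forest obtained from $N$ copies of $F$ by the operations of their own nodes. It is a concatenation of $N$ independent samples.

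The *overlap* $\mathrm{ov}$ of two distributions is one minus their total variation distance $\mathrm{TV}$. Call $F$ *$(a,\sigma)$-slippery* if $\mathrm{ov}(\mathcal L_{a-1},\mathcal L_a)\ge\sigma>0$. At deletion rate at least $\delta$, every forest with $q$ nodes is $(1,\delta^q)$-slippery.

LEMMA 6.1. *Let $F$ be $(a,\sigma)$-slippery, $m\ge1$ and $N\ge ma$. Then $\mathrm{TV}(\mathcal L_{N-1},\mathcal L_N)\le(m\sigma)^{-1/2}$. If $m\sigma\le1/4$, then $\mathrm{ov}(\mathcal L_{N-1},\mathcal L_N)\ge m\sigma/2$.*

PROOF. Choose a distribution $\mu$ with $\sigma\mu\le\mathcal L_{a-1}$ and $\sigma\mu\le\mathcal L_a$. For $1\le i\le m$, form a group of consecutive copies starting after copy $(i-1)a$. Use groups of size $a$ for $\mathcal L_N$ and of size $a-1$ for $\mathcal L_{N-1}$.

Generate each group from $\mu$ if an independent coin of bias $\sigma$ shows heads, and from the residual distribution otherwise. Let $Z$ count the heads. In both experiments, given that coin $i$ shows heads, the output is a concatenation of independent samples from $\mathcal L_{(i-1)a}$, $\mu$ and $\mathcal L_{N-ia}$.

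Reweighting either experiment by $Z/(m\sigma)$ therefore gives the same output distribution $\nu$. Each of $\mathcal L_{N-1},\mathcal L_N$ is within $\frac12\mathbf E|Z/(m\sigma)-1|\le\frac12(m\sigma)^{-1/2}$ of $\nu$.

For the second assertion, restrict each experiment to $Z=1$. Both resulting output measures are dominated by $m\sigma\nu$ and have mass $m\sigma(1-\sigma)^{m-1}\ge3m\sigma/4$. They share mass at least $m\sigma/2$. □

THEOREM 5. *Let $v$ lie in the middle copy of a list of $M$ copies of an $(a,\sigma)$-slippery forest. After one revision, every wrapper for $v$ has robustness at most $C(M\sigma/a)^{-1/4}$.*

PROOF. We may assume that $\beta=M\sigma/a$ is large. Let $v_i$ be the counterpart of $v$ in copy $i$, and let $s_i$ be the probability that the wrapper returns $v_i$. Then $\sum_is_i\le1$.

The revised page with $v_i$ marked is generated from independent samples of $\mathcal L_{i-1}$ and $\mathcal L_{M-i}$ by a random procedure that does not depend on $i$. Lemma 6.1 with $m=\lfloor M/3a\rfloor$ gives $|s_i-s_{i+1}|=O(\beta^{-1/2})$ for $M/3\le i\le2M/3$. Averaging over $\lceil\beta^{1/4}\rceil$ consecutive indices starting at the middle gives $s_{\lceil M/2\rceil}=O(\beta^{-1/4})$. □

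Say that a page *tolerates* $\delta$ if, for one revision of some model with deletion rate at least $\delta$, every node has a wrapper of robustness at least $1/2$. By Theorem 5, every list in such a page satisfies

$$M\sigma/a\le C_0\tag{5}$$

for an absolute constant $C_0\ge1$.

COROLLARY 6.2. *If a page of depth $d$, counting the document node, tolerates $\delta$, then $\Lambda\le(2d)^C(2/\delta)^{C\log^*n}$.*

PROOF. Consider one chain from Lemma 2.1. Its periods grow doubly exponentially, so the runs with $|R|<(d+3)p\,2^{\sqrt p}$ contribute $O(\log2d)$ to $\log\Lambda$. After any other run, the next period also exceeds $2^{\sqrt p}$. There are thus $O(\log^*n)$ other runs.

Each of them has at least $d+3$ periods, so the nesting level has zero net change over a period. Starting from a point of minimum level, the run spells a list of $M\ge|R|/p-2$ copies of a forest with $p/2$ nodes. By (5), $M\le C_0\delta^{-p/2}$. Hence $|R|^{4/p}\le C\delta^{-2}$. □

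### 6.3 Nested Lists

One might hope to replace the product in $\Lambda$ by its largest factor. We show that this is impossible, even at constant depth.

Let $F_{-1}$ and $F_0$ be single leaves with different labels. For $0\le j<H$, put

$$F_{j+1}=F_j^{\,m_j}F_{j-1},\qquad m_j\ge64q_j,$$

where $q_j$ is the size of $F_j$. Let $S$ consist of a root with a third label above $F_H$, and put $\Phi=\prod_{j<H}m_j^{1/q_j}$.

THEOREM 6. *If $S$ tolerates $\delta$, then $\delta\le C\Phi^{-1/3}\le C'\Lambda(S)^{-1/12}$ for absolute constants $C,C'$. For $m_j=64^{q_j}$, every long run has $|R|^{4/p(R)}=O(1)$, and yet $\delta=O(4^{-H})$.*

PROOF. We first find the long runs. Regard the $F_j$ as words. None is a proper power, because the letter-count vectors of consecutive words have determinant $\pm1$.

For $j<H$, the word $F_H$ consists of copies of $F_j$ and separators $F_{j-1}$, and each separator is preceded by $F_j^{m_j}$. So for $s\le m_jq_j$, every substring of length $2s+q_j$ contains $s$ consecutive letters of a power of $F_j$.

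A long run of tags corresponds to a substring of $F_H$ with least period $q=p/2$ and length at least $64q^2$. Take the largest $j$ with $q_j\le4q$. Then $j<H$ and $m_jq_j\ge\max(2q,2q_j)$, so we can take $s=q+q_j$ above. Fine–Wilf gives $q=q_j$.

The substring is shorter than $5q_{j+1}$. This is clear if $j+1=H$. Otherwise a longer substring would give $q=q_{j+1}$ by the same argument at level $j+1$. Thus $p(R)=2q_j$ and $|R|\le20m_jq_j$. By Lemma 2.1, a position lies in at most two long runs of each period, so

$$\Lambda\le\prod_j(20m_jq_j)^{4/q_j}\le C\Phi^4.$$

Next we show inductively that $F_j$ is $(a_j,\sigma_j)$-slippery for suitable $\sigma_j$ and $a_j\le q_j$. Start with $a_0=1$ and $\sigma_0=\delta$. By (5), $m_j\sigma_j/a_j\le C_0$. Apply Lemma 6.1 to $F_j$ with $\sigma=\sigma_j/(4C_0)$, $m=\lfloor m_j/a_j\rfloor$ and $N=m_j$. We get

$$\mathrm{ov}(\mathcal L_{m_j-1},\mathcal L_{m_j})\ge\frac{m_j\sigma_j}{16C_0q_j}.$$

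Now compare $m_j-1$ copies of $F_{j+1}$ with $m_j$ copies. In either case, all separators are deleted with probability at least $\delta^{m_jq_{j-1}}$. What remains splits into $m_j$ independent groups, each with $m_j-1$ copies of $F_j$ in the first case and $m_j$ in the second. Coupling group by group, we may take $a_{j+1}=m_j$ and

$$\sigma_{j+1}=\Big(\frac{\delta^{q_{j-1}}m_j\sigma_j}{16C_0q_j}\Big)^{m_j}.$$

Put $\lambda_j=\ln(1/\sigma_j)/q_j$, which is nonnegative because overlaps are at most 1. Since $q_{j+1}\ge m_jq_j$,

$$\lambda_{j+1}\le\lambda_j-\frac{\ln m_j}{q_j}+\frac{q_{j-1}}{q_j}\ln\frac1\delta+\frac{\ln(16C_0q_j)}{q_j}.$$

We have $\sum_jq_{j-1}/q_j\le2$, and the last terms sum to $O(1)$. Hence $0\le\lambda_H\le3\ln(1/\delta)-\ln\Phi+O(1)$, as required. For $m_j=64^{q_j}$ we have $\Phi=64^H$. □

Together with Theorem 1, this shows that the largest tolerated rate on these pages lies between $c/\Lambda$ and $C/\Lambda^{1/12}$.

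## 7. FURTHER CONSEQUENCES

**Recovering a Lost Page** Algorithm 1 decides whether to return $u$ without reading past $Y[u]$, and it can be run with $X[1..t]$ in place of $X$. So only the part of the page before the target matters. This also lets us recover an unknown source.

COROLLARY 7.1. *Let $X$ be an unknown string of known length $n$ with $\varepsilon\Lambda(X)\le c$. Then $X$ can be recovered from $O(\log n)$ independent $\varepsilon$-sparse copies, in polynomial time and with probability at least $1-1/n$.*

PROOF. Given $X[1..t]$, locate $t$ in each copy and take a majority vote on the next symbol. For $t=0$, use the first symbol. The blocks $Y_1\cdots Y_t$ form an $\varepsilon$-sparse copy of $X[1..t]$. By Theorems 2 and 3, with probability at least $3/4$ the algorithm returns $u_t$ and $e_{t+1}=0$, in which case the vote is correct. Apply a Chernoff bound and a union bound over the $n$ true prefixes. □

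**Pages with Random Labels** A random page has occasional long runs, so its index can grow slowly with $n$. This does not affect a fixed target.

COROLLARY 7.2. *Fix any tree shape and a node $v$. Draw the labels independently, with no label having probability above $1-\eta$. After $r$ revisions of edit rate at most $\delta$, our wrapper fails with probability at most $Cr\delta/\eta^4$, taken over both labels and edits.*

PROOF. Theorem 2 uses $\gamma$ only to count walks in Lemma 4.1, and (1) holds conditionally on the labels. So it suffices to bound the expected number of simple walks of weight $k$ from $(a,a)$ to row $b$, in either direction, by $(16/\eta)^k$.

Such a walk is determined by its displacements and by the number of weight-0 steps after each jump. There are at most $4^k$ displacement sequences, because $\sum_\Delta4^{-\max(1,|\Delta|)}<1$.

After its first jump, the walk avoids diagonal 0. If it then takes $\ell$ steps of weight 0, it requires $\ell$ label equalities. These form a multigraph of degree at most 4 on the nodes. A loop, or an edge at the document node, cannot be satisfied. A component with $j\ge2$ nodes has at most $4(j-1)$ edges, and its labels all agree with probability at most $(1-\eta)^{j-1}$.

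The walk therefore exists with probability at most $(1-\eta)^{\ell/4}$. Summing over the number of steps after each jump contributes at most $4/\eta$ per jump. □

**Discussion** Our constants are far too large to certify realistic edit rates, and we report no experiments. The wrapper stores the old tag string, so it is larger than an XPath. The converses concern the hardest position of a page, and a page of large index may still have easy nodes. Within the tree-edit model, the general converse loses a depth factor and a $\log^*n$ in the exponent. Theorem 4 has neither loss, but it allows more general noise.

## 8. RELATED WORK

The change model and the probabilistic notion of robustness are due to Dalvi, Bohannon and Sha [7]. Parameswaran et al. [17] derive optimal wrappers in adversarial and probabilistic models, and the idea of extracting by comparison with the old page is already present there. Furche et al. [10] induce robust XPath expressions. We know of no earlier bound on attainable robustness that applies to every page and is independent of its size.

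For uniformly random source strings, Holden et al. [12] align traces at constant noise rates, including rates much larger than ours. Ganesh and Sy [11] compute the edit distance to a lightly mutated copy in time $O(n\log n)$. They also use a band and exchange pieces of alignments, but their analysis needs distinct substrings of the source to look different. Kuszmaul's approximation algorithm [14] assumes a deterministic form of this property. Lemma 4.2 instead moves pieces of an alignment between equal substrings, which allows repetitive sources.

The closest worst-case result is that of Aamand, Liu and Narayanan [1]. Under deletions alone, they locate the ones of a binary string with probability $1-O(\delta)$, provided that consecutive ones are separated by at least $C\log^8n$ zeros. Their strings have unbounded list index, so the results are incomparable. Chen et al. [6] identify periodic regions as the obstacle to the majority-alignment method of Batu et al. [3], at deletion rates that tend to zero. For unrestricted strings and a constant deletion rate, quasipolynomially many traces suffice [4], and a recent preprint gives a superpolynomial lower bound [16]. Corollary 7.1 uses the sequential voting of [3] and needs only $O(\log n)$ traces for strings of bounded index.

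Several tools are borrowed. Lemma 4.1 is a Peierls argument of the kind used for minimum-weight decoding by Dennis et al. [8]. Following diagonals as far as possible goes back to the algorithms of Ukkonen and of Landau and Vishkin [15]. Self-alignments and their connection to periodicity are central in Cassis, Kociumaka and Wellnitz [5], and runs are studied in [13]. Extracting a well-spread distribution from a large family, as in Theorem 4, is familiar from work on sunflowers [2]. The words in Section 6.3 are standard Sturmian words.

## 9. CONCLUSION

We have shown that one edit-distance wrapper fails with probability $O(r\delta\Lambda)$ on every page, without learning a change model. For locating all positions under sparse noise, no other method improves on the rate it tolerates by more than a fixed power.

Three questions remain. The first is whether the $\log^*n$ and depth losses can be removed within the tree-edit model. The second is to characterize the robustness of an individual node in a page of large index. The third is whether wrappers of polylogarithmic size can achieve the same guarantee.
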